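# Trading Time for Samples in Coupled Tensor Completion: Sum-of-Squares Degree and Hardness from Noisy XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensors that share modes can be completed jointly. We ask how much computation the sharing saves. Consider any fixed system of coupled tensors whose dimensions and numbers of uniformly sampled entries are powers of $n$. We define an exponent $\delta^*$ for a target tensor through finitely many linear programs and prove three results, each up to a factor $n^{\epsilon}$ in the sample sizes.

First, if the tensors have bounded rank, incoherence and conditioning, the target can be completed from noisy entries in time $n^{O(n^{\delta^*})}$. Second, for noiseless rank-one sign tensors, the least degree at which the sum-of-squares relaxation completes the target has exponent exactly $\delta^*$. Both upper bounds require at least $n^{\delta^*}$ observations of the target, which holds whenever it has as many observations as its longest mode has coordinates. Third, under the noisy XOR conjecture, no polynomial-time algorithm succeeds in any system with $\delta^*>0$.

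## 1 Introduction

In coupled completion, a partially observed tensor is accompanied by matrices or tensors that share some of its modes, and the shared factors are used to fill in missing entries. Wimalawarne and Mamitsuka (2018) introduced coupled nuclear norms to do this by efficient convex optimization. Their Frank–Wolfe method uses an approximate spectral step, and their excess risk bounds are sums of one term per tensor. These results leave a basic question open. Given the sizes of the tensors, the way they are coupled and the number of observations of each, how large a convex program is needed, and when is polynomial time enough?

For a single $n\times n\times n$ tensor with $n^b$ noisy entries, $1<b<3/2$, the best known running time is about $\exp(n^{3-2b})$. For coupled tensors it is not enough to complete one tensor after another. A matrix with no observed entry in almost all of its rows cannot be completed. Yet we will see that it can lower the exponent of a tensor coupled to it, even to zero.

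We give one formula, $\delta^*$, that covers every fixed coupling pattern and all polynomial dimensions and sample sizes. Under the conditions in the abstract, our contributions are as follows.

- **An algorithm for every time budget.** It completes the target in time $n^{O(n^{\delta^*})}$. The factors need not be random, and the other tensors may have unshared components.
- **The size of the convex relaxation.** For rank-one sign tensors we prove matching unconditional upper and lower bounds on the sum-of-squares degree.
- **Hardness for all polynomial-time algorithms.** An efficient algorithm for any one system with $\delta^*>0$ would break noisy $k$-XOR polynomially below its conjectured threshold, for every large $k$. Thus the usual conjecture for a single tensor determines the polynomial-time threshold of every coupled system.

## 2 Related Work

Coupled factorization was developed by Acar et al. (2011), and convex coupled norms by Wimalawarne et al. (2018). Ibriga and Sun (2021) analyze sparse tensor completion with a covariate matrix. Yu and Xi (2022) obtain nearly linear sample complexity when an informative weight vector is supplied for each mode, and Li and Ng (2026) study completion with subspace information. Tabanelli et al. (2025) show, in a fully observed spiked matrix–tensor model, that recovering the matrix first makes the tensor tractable. We use both contraction with side information and sequential recovery. Here the side information must be learned, and it may cover a vanishing fraction of a mode.

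For one tensor, Barak and Moitra (2016) connected completion with refutation of random XOR formulas. The tradeoff between samples and degree for equal dimensions is due to Raghavendra et al. (2017), with lower bounds by Grigoriev (2001), Schoenebeck (2008) and Kothari et al. (2017).

Our spectral step combines Gram estimation (Montanari and Sun, 2018) with Kikuchi matrices (Wein et al., 2019) and row pruning (Guruswami et al., 2022). Our degree lower bound applies the Grigoriev–Schoenebeck construction after a peeling process of the kind used for erasure codes (Luby et al., 2001). Multiplying colliding equations goes back to Blum et al. (2003). The closest work to our reduction is that of Bresler and Harbuzova (2026), who reduce between single XOR problems of different orders and densities. We must produce several tensors of different shapes with common, partly exposed factors.

## 3 Coupled Completion and Its Exponent

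### 3.1 Completion Model

Let $V$ be a finite set of modes. Let $E$ be a finite family of subsets of $V$, each of size between $2$ and $K$, with a distinguished target $e_0\in E$. Mode $v$ has dimension $n_v=\lceil n^{a_v}\rceil$, where $a_v>0$. Each $e\in E$ carries a real tensor $\mathcal T_e$ indexed by $\prod_{v\in e}[n_v]$.

Sampling *at exponents* $b=(b_e)$ means observing a Poisson number, with mean $n^{b_e}$, of independent pairs $(i,Y)$ for each $e$. The position $i$ is uniform, $|Y|\le1$ and $\mathbb E[Y\mid i]=\mathcal T_e(i)$. We write $b\pm\epsilon$ for the exponents $b_e\pm\epsilon$.

All exponents are fixed as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. Inner products, contractions and the norms $\|\cdot\|_1$ and $\|\cdot\|=\|\cdot\|_2$ use averages over entries.

**Assumption 1.** There are constants $r,\kappa\ge1$ and nonzero subspaces $U_v\subseteq W_v\subseteq\mathbb R^{n_v}$ with the following properties.

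1. $\dim W_v\le r$, and $\|f\|_\infty\le\kappa\|f\|$ for all $f\in W_v$.
2. $\mathcal T_e\in\bigotimes_{v\in e}W_v$ for all $e$, and $\mathcal T_{e_0}\in\bigotimes_{v\in e_0}U_v$.
3. For every $u\in e$, each unit vector of $U_u$ is the contraction of $\mathcal T_e$ with an element of $\bigotimes_{v\in e\setminus u}U_v$ of norm at most $\kappa$.

The $U_v$ are the unknown shared subspaces. The assumption covers CP models with common, well-conditioned, bounded factors and weights bounded away from zero. Tensors other than the target may have further bounded components whose factors are orthogonal to the $U_v$.

The *sign model with bias* $\beta\in(0,1]$ is a special case. Here $z_v\in\{\pm1\}^{n_v}$ are independent and uniform, and $\mathcal Z_e=\bigotimes_{v\in e}z_v$. A label is $\mathcal Z_e(i)$ times an independent sign of mean $\beta$.

### 3.2 Barriers

For $x\in[0,\infty)^V$ and $B\subseteq V$, write $x(B)=\sum_{v\in B}x_v$, and similarly $a(B)$.

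**Definition 1.** A *barrier* is a vector $x\in[0,\infty)^V$ with $x(e_0)>0$ such that

$$a_u-2x_u\ \ge\ b_e-x(e)\qquad\text{whenever } u\in e \text{ and } x_u>0. \tag{1}$$

The *height* of a nonzero vector $x$ is $\operatorname{ht}(x)=\min_{u:\,x_u>0}(a_u-2x_u)$. We set

$$\delta^*=\sup\big(\{0\}\cup\{\operatorname{ht}(x): x\text{ is a barrier}\}\big). \tag{2}$$

To interpret (1), suppose that a fraction $n^{-x_v}$ of each factor is known. About $n^{b_e-x(e)+x_u}$ samples of $\mathcal T_e$ then have known coordinates in every mode other than $u$. Condition (1) says that they expose no more coordinates of mode $u$ than the $n^{a_u-x_u}$ already known. The height measures how much computation is needed to get past this state.

For each choice of the support of $x$, (2) is a linear program, with strict inequalities expressing positivity on the support. We always have $\delta^*\le\max_{v\in e_0}a_v$.

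### 3.3 A Tensor Coupled to a Matrix

Let the target have $K\ge3$ modes of dimension $n$ and sample exponent $b\in(1,K/2)$. Couple its first mode to an $n\times n^{\alpha}$ matrix with sample exponent $c$, where $0<\alpha,c\le1$. Call the other mode of the matrix $0$.

Put $t=\max_{v\in e_0}x_v$. On the target, (1) reads $x(e_0)\ge b-1+2t$. This forces $t\ge(b-1)/(K-2)$, and equal coordinates attain the bound. Without the matrix we therefore recover the known exponent $\delta_0=(K-2b)/(K-2)$.

If $c\le(1+\alpha)/2$, setting $x_0=(\alpha-\delta_0)_+/2$ extends this barrier, so $\delta^*=\delta_0$.

If $c>(1+\alpha)/2$, adding the two matrix constraints shows that $x_0$ and $x_1$ cannot both be positive. Hence $x_1\le1-c$, which adds the condition $(K-3)t\ge b+c-2$. Conversely, any $t$ meeting both conditions gives a barrier with $x_0=0$, $x_1=\min(t,1-c)$ and all other coordinates equal to $t$. Thus

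$$\delta^*=\min\left\{\frac{K-2b}{K-2},\ \frac{(K+1-2b-2c)_+}{K-3}\right\}\quad\text{for }K\ge4.$$

For $K=3$, we get $\delta^*=\delta_0$ if $b+c\le2$, and $\delta^*=0$ otherwise.

For instance, take $b=1.4$, $\alpha=0.5$ and $c=0.9$, so that almost every row of the matrix is unobserved. Coupling lowers the exponent from $0.6$ to $0.4$ when $K=4$, and from $0.2$ to $0$ when $K=3$.

## 4 Theoretical Analysis

In this section we state the results; the proofs are in the Appendix. Throughout, $\delta^*$ is computed at $b$, and $\epsilon>0$ is an arbitrary constant.

**Theorem 1.** *Suppose that Assumption 1 holds and $b_{e_0}\ge\delta^*$. Given samples at exponents $b+\epsilon$, an algorithm running in time $n^{O(n^{\delta^*})}$ returns $\widehat{\mathcal T}$ such that $\|\widehat{\mathcal T}-\mathcal T_{e_0}\|=o(1)$ with high probability. In particular, the time is polynomial when $\delta^*=0$.*

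Next we consider a single joint convex program for the noiseless sign model. Introduce a variable $X_{v,j}$, with $X_{v,j}^2=1$, for each coordinate of each mode. For a set $S$ of variables, let $X_S$ be their product and $z_S$ its true value. An entry $i$ corresponds to a set $S_i$, and an observation to the equation $X_{S_i}=z_{S_i}$.

A solution of the *degree-$D$ sum-of-squares relaxation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ such that:

- $\widetilde{\mathbb E}1=1$, and $\widetilde{\mathbb E}p^2\ge0$ whenever $\deg p\le D/2$;
- $\widetilde{\mathbb E}[(X_{S_i}-z_{S_i})p]=0$ for every observation $i$ and every $p$ with $\deg p\le D-K$.

**Theorem 2.** *In the sign model with $\beta=1$, the following hold with high probability.*

*(a) Suppose that $b_{e_0}\ge\delta^*$, and sample at exponents $b+\epsilon$. There is a constant $C$ such that, for a $1-o(1)$ fraction of target entries $i$, every solution of degree $Cn^{\delta^*}$ has $\widetilde{\mathbb E}X_{S_i}=\mathcal Z_{e_0}(i)$.*

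*(b) Let $0<\delta<\delta^*$, and sample at exponents $b-\epsilon$. Some solution of degree $n^\delta$ has $\widetilde{\mathbb E}X_{S_i}=0$ for a $1-o(1)$ fraction of target entries. Given the sampled positions, each of these entries is uncorrelated with every polynomial of degree at most $n^\delta$ in the labels.*

Our last theorem concerns all algorithms. In *noisy $k$-XOR*, each sample has a uniform position $(j_1,\dots,j_k)\in[d]^k$. In the planted case its label is $y_{j_1}\cdots y_{j_k}$ times an independent sign of mean $\beta$, for a hidden uniform $y\in\{\pm1\}^d$. In the null case the labels are uniform signs.

The *noisy XOR conjecture* states that, for fixed $k\ge3$, $\beta<1$ and $\gamma>0$, no polynomial-time test distinguishes the two cases with constant advantage from $d^{(1/2-\gamma)k}$ samples. See Barak and Moitra (2016) and Bresler and Harbuzova (2026) for background.

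**Theorem 3.** *Let $\delta^*>0$, $0<\beta<1$ and $c>0$. Consider the sign model with bias $\beta^2$, sampled at exponents $b-\epsilon$. Suppose that, for all large $n$, a polynomial-time algorithm returns $\widehat{\mathcal T}$ with entries in $[-1,1]$ such that*

$$\mathbb P\big(\langle\widehat{\mathcal T},\mathcal Z_{e_0}\rangle\ge c\big)\ge c.$$

*Then there is $\gamma>0$ such that, for every sufficiently large $k$, a polynomial-time test for noisy $k$-XOR with bias $\beta$ has advantage $c-o(1)$ from $d^{(1/2-\gamma)k}$ samples.*

## 5 Conclusion

For a fixed coupled system with $b_{e_0}\ge0$, and under the noisy XOR conjecture, polynomial-time completion of all tensors satisfying Assumption 1 is possible exactly when $\delta^*=0$, up to factors $n^\epsilon$ in the sample sizes. When $0<\delta^*\le b_{e_0}$, our running time has the same exponent as the required sum-of-squares degree. We have not shown that this positive exponent is optimal among all algorithms, because our reduction does not preserve it. The optimal dependence on a growing rank also remains open.

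# Appendix

For a level $\delta\ge0$ and a set of modes $B$, we use the notation

$$\theta(B)=\delta+\frac12\sum_{v\in B}(a_v-\delta).$$

## A A Relaxation of the Nuclear Norm Ball

In this section we construct the convex set used by our algorithm and bound the sampling error over it.

### A.1 The Convex Set

Let $\ell=\lceil n^\delta\rceil$. Fix $B$ with $|B|\ge2$ and $a_v>\delta$ for all $v\in B$, and let $w\in B$ maximize $a_w$. Give mode $v$ the weight $a_v-\delta$. Split $B\setminus w$ into $L_1$ and $L_2$ by adding one mode at a time to the lighter side. The two total weights differ by at most $a_w-\delta$, so

$$\sum_{v\in L_j}(a_v-\delta)\le\theta(B)-\delta,\qquad j=1,2. \tag{3}$$

Put $I=\prod_{v\in B\setminus w}[n_v]$ and $p_j=\prod_{v\in L_j}\ell/(2n_v)$. A *state* consists of one word of length $\ell$ over the alphabet $[n_v]\times\{1,2\}$ for each $v\in B\setminus w$. The number of states is $Q=n^{O(\ell)}$.

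Each $(i,i')\in I^2$ defines $Qp_1p_2$ directed *arcs* between states. To specify one, choose a slot in each word and fill all other slots identically in the tail and the head. For $v\in L_1$, the chosen slot holds $(i_v,1)$ in the tail and $(i'_v,2)$ in the head. For $v\in L_2$, these two letters are exchanged.

For a $Q\times Q$ matrix $Z$, let $\Gamma(Z)(i,i')$ be the average of $Z$ over the arcs of $(i,i')$. Define

$$\mathcal K=\{\Gamma(Z): Z\succeq0,\ Z_{ss}=1\text{ for all states } s\}.$$

Assign a sign to every letter, and let $\xi_s$ be the product of the signs of the letters in state $s$. Along an arc the common letters cancel. Hence the tensors $\Gamma(\xi\xi^\top)$ include every rank-one sign tensor on $I^2$. By convexity, $\mathcal K$ contains every rank-one tensor whose factors have entries in $[-1,1]$.

### A.2 Bounding the Sampling Error

Let $\mathcal T'$ be a tensor on the modes $B$, with Gram tensor $\mathcal G(i,i')=\mathbb E_{c\in[n_w]}\mathcal T'(i,c)\mathcal T'(i',c)$. Take two independent lists $(i_t,c_t,Y_t)$ and $(i'_t,c'_t,Y'_t)$, each of $M$ samples of $\mathcal T'$, with labels bounded by a constant. The functional

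$$\widehat G(\mathcal H)=\frac{n_w}{M^2}\sum_{t,t'}\mathbf 1[c_t=c'_{t'}]\,Y_tY'_{t'}\,\mathcal H(i_t,i'_{t'})$$

has expectation $\langle\mathcal G,\mathcal H\rangle$.

**Lemma 1.** *If $M\ge n^{\theta(B)+\eta}$ for a constant $\eta>0$, then*

$$\mathbb E\sup_{\mathcal H\in\mathcal K}\big|\widehat G(\mathcal H)-\langle\mathcal G,\mathcal H\rangle\big|=o(1).$$

We use the following known inequality (Tropp, 2015, Theorem 4.1.1). For fixed $Q\times Q$ matrices $A_t$ and independent uniform signs $\sigma_t$,

$$\mathbb E\Big\|\sum_t\sigma_tA_t\Big\|_{\rm op}\le\sqrt{2\nu\log(2Q)},\qquad \nu=\max\Big\{\Big\|\sum_tA_tA_t^\top\Big\|_{\rm op},\Big\|\sum_tA_t^\top A_t\Big\|_{\rm op}\Big\}. \tag{4}$$

*Proof of Lemma 1.* Rescale so that the labels lie in $[-1,1]$.

*Symmetrization.* Let $\mathbb E_1$ and $\mathbb E_2$ average over the two lists. We have

$$\widehat G-\mathbb E\widehat G=(\widehat G-\mathbb E_1\widehat G)+\mathbb E_1(\widehat G-\mathbb E_2\widehat G).$$

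By Jensen's inequality and the symmetric roles of the lists, it suffices to bound the first term. Symmetrizing over the first list, it then suffices to bound the expected supremum of $|\widehat G|$ with each $Y_t$ replaced by $\sigma_tY_t$.

Form the multigraph of all arcs of all pairs $(t,t')$ with $c_t=c'_{t'}$. Give such an arc the color $t$ and the weight $\sigma_tY_tY'_{t'}$. Put

$$\Delta=\frac{M^2p_1p_2}{n_w},\qquad \Delta_0=1+\frac{M(p_1+p_2)}{n_w}.$$

The expected number of arcs is $Q\Delta$. The symmetrized functional at $\Gamma(Z)$ is the weighted sum of $Z$ over the arcs, divided by $Q\Delta$.

*Control of degrees.* Fix $(t,t')$, condition on $c_t=c'_{t'}$, and let $s$ be the tail of a uniform arc of this pair. A pair $(\tau,\tau')$ contributes $\mathbf 1[c_\tau=c'_{\tau'}]N_1(i_\tau)N_2(i'_{\tau'})$ arcs leaving $s$. Here $N_j(i)$ is the product, over $v\in L_j$, of the number of occurrences of $(i_v,j)$ in the word of mode $v$.

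For $\tau\ne t$, the index $i_\tau$ is independent of $s$, so $\mathbb EN_1(i_\tau)\le2^{|L_1|}p_1$. For $\tau=t$, the expectation is at most $\prod_{v\in L_1}(1+\ell/(2n_v))\le2^{|L_1|}$. The corresponding bounds hold for $N_2$. The three factors are independent because they involve disjoint modes. The indicator has mean $1/n_w$ unless $(\tau,\tau')=(t,t')$.

Summing over pairs, the expected out-degree of $s$ is at most $2^K(\Delta_0+\Delta)$, and its expected out-degree in color $t$ is at most $2^K\Delta_0$. The same two bounds hold for the in-degrees of the head.

*Pruning.* Delete an arc if any of these four degrees exceeds its bound by a factor greater than $\log n$. This rule does not involve the signs. By Markov's inequality, at most $4Q\Delta/\log n$ arcs are deleted in expectation. Since $|Z_{ss'}|\le1$, they contribute at most $4/\log n$.

Write the weighted adjacency matrix of the remaining arcs as $A=\sum_t\sigma_tA_t$. An absolute row sum of $\sum_tA_tA_t^\top$ is at most the number of ways to follow an arc forward and then an arc of the same color backward. The other variance is bounded in the same way. Thus $\nu=O(\Delta_0(\Delta_0+\Delta)\log^2n)$.

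Because $Z\succeq0$ has trace $Q$, we have $|\sum_{s,s'}A_{ss'}Z_{ss'}|\le Q\|A\|_{\rm op}$. By (4), the remaining arcs contribute

$$O\Big(\Delta^{-1}\sqrt{\Delta_0(\Delta_0+\Delta)\,\ell\log^3n}\Big). \tag{5}$$

Finally, the definition of $\theta$ and (3) give

$$\frac{\ell\Delta_0}{\Delta}=\frac{\ell n_w}{M^2p_1p_2}+\frac{\ell}{Mp_2}+\frac{\ell}{Mp_1}=O(n^{-\eta}).$$

So (5) is $o(1)$. □

## B Optimization

In this section we describe the algorithm of Theorem 1. We set $\delta=\delta^*$ and $\eta=\epsilon/3$.

### B.1 Choosing the Order of the Steps

The order of the steps depends only on the exponents.

> **Algorithm 1: Schedule**
>
> 1. Set $x_v=(a_v-\delta)_+/2$. Call the modes with $x_v=0$ *active* and the others *dormant*.
> 2. While $x(e_0)>0$, do the following.
>    - Find $e\in E$ and $u\in e$ with $x_u>0$ and $b_e+\eta-x(e)>a_u-2x_u$. Let $B$ be the set of dormant modes of $e$.
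>    - If $|B|\ge2$, schedule a *Gram step*. Choose $v\in B\setminus w$, with $w$ as in Section A, and put $x'_v=0$.
>    - Otherwise schedule a *linear step*. Let $v$ be the element of $B$, or $u$ if $B$ is empty. Put $B=\{v\}$ and $x'_v=(x_v-\eta)_+$.
>    - Replace $x_v$ by $x'_v$ and make $v$ active.

**Lemma 2.** *Algorithm 1 is well defined and stops after $O(1)$ steps. At each step, the modes of $e\setminus B$ are active, and*

$$b_e+\epsilon-x(e\setminus B)>\begin{cases}\theta(B)+2\eta&\text{in a Gram step},\\ a_v-x'_v+\eta&\text{in a linear step}.\end{cases} \tag{6}$$

*Proof.* The coordinates of $x$ only decrease, so $\operatorname{ht}(x)\ge\delta$ throughout the loop. Suppose that no pair $(e,u)$ exists. Choose $0<\tau<1$ with $\tau x(V)\le\eta$. Then $(1-\tau)x$ satisfies (1) and has height greater than $\delta^*$, a contradiction. Each step either makes a positive coordinate zero or lowers one by $\eta$, so there are $O(1)$ steps.

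The chosen pair satisfies $b_e+\epsilon-x(e)>\delta+2\eta$. If $B$ consists of dormant modes, then $\delta+x(B)=\theta(B)$, and therefore

$$b_e+\epsilon-x(e\setminus B)>\theta(B)+2\eta.$$

This is (6) for a Gram step. For a single dormant mode $v$, the right side equals $a_v-x_v+2\eta$. If no mode of $e$ is dormant, then $v=u$, and the choice of $u$ gives the same lower bound directly. Since $x'_v\ge x_v-\eta$, both cases give (6). □

### B.2 Sketches and Contractions

For the analysis, fix an orthonormal basis of each $U_v$, and let $P_v$ be the orthogonal projection onto $W_v$. A *sketch of depth* $t$ for mode $v$ contains, for each basis vector $f$, a vector $\phi$ with

$$\|\phi\|_1=O(1),\qquad\|\phi\|_\infty=O(n^t),\qquad\|P_v\phi-f\|=o(1).$$

At depth zero we also require $\|\phi-f\|=o(1)$.

Suppose that each $u\in e\setminus B$ has a sketch of depth $x_u$, and choose one vector $\phi_u$ from each. Keep a fresh sample $(i,Y)$ of $\mathcal T_e$ with probability $\prod_u|\phi_u(i_u)|/\|\phi_u\|_\infty$. Replace a kept sample by

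$$\Big(i_B,\ Y\prod_{u\in e\setminus B}\|\phi_u\|_1\operatorname{sign}\phi_u(i_u)\Big).$$

The result is a uniform sample, with bounded label, of the contraction $\mathcal T'$ of $\mathcal T_e$ with the vectors $\phi_u$. Since $\|\phi_u\|_1\ge\langle\phi_u,f\rangle/\kappa=\Omega(1)$, the probability of keeping a sample is $\Omega(n^{-x(e\setminus B)})$.

The contraction depends on $\phi_u$ only through $P_u\phi_u$. So $\mathcal T'$ lies in $\bigotimes_{u\in B}W_u$, and it is within $o(1)$ of the contraction of $\mathcal T_e$ with the corresponding basis vectors.

### B.3 Optimization Procedure

To *guess* a bounded real number means to branch over a grid of mesh $1/n$. We split the samples at random into $O(1)$ batches, and use a fresh batch for each contraction and for the final selection. All branches use the same batches. A branch that runs out of samples is discarded.

> **Algorithm 2: Coupled completion**
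>
> 1. For each mode with $a_v\le\delta$, guess the entries of the basis of $U_v$.
> 2. Follow Algorithm 1. In each step, form the contracted samples for every tuple of sketch vectors on $e\setminus B$, and process each resulting $\mathcal T'$ as follows.
>    - *Linear step.* Compute $\hat g=\frac{n_v}{M}\sum_{t\le M}Y_t\mathbf e_{i_t}$, where the $\mathbf e_j$ are the coordinate vectors. Use $M=\lceil n_vn^{-x'_v}\rceil$ if $x'_v>0$, and $M=\lceil n_vn^{\eta/2}\rceil$ otherwise.
>    - *Gram step.* Use two lists of $M=\lceil n^{\theta(B)+\eta}\rceil$ samples. Minimize $\|\mathcal H\|^2-2\widehat G(\mathcal H)$ over $\Lambda\mathcal K$ to accuracy $1/n$, where $\Lambda=4r^K\kappa^{2K}$. Unfold the minimizer $\widetilde{\mathcal G}$ along the first copy of mode $v$, and compute its top $r$ left singular vectors.
>
>    Obtain the new sketch of mode $v$ by guessing bounded linear combinations of the computed vectors. If $x'_v=0$, clip the entries to $[-\kappa,\kappa]$.
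> 3. Guess the core of $\mathcal T_{e_0}$, multiply it by the sketches, and clip the entries to $[-1,1]$.
> 4. Return the candidate with the least squared loss on a fresh batch of target samples.

## C Proofs of Theoretical Analysis

In this section we prove the theorems of Section 4. We treat the two upper bounds first, and then derive both lower bounds from one description of the samples behind a barrier.

### C.1 Upper Bounds

**Lemma 3.** *Suppose that before a step every active mode $u$ has a sketch of depth $x_u$. With high probability, some guess in that step gives mode $v$ a sketch of depth $x'_v$.*

*Proof.* By (6) and Section B.2, enough contracted samples are available with high probability. Let $f$ be a basis vector of $U_v$. By part 3 of Assumption 1, $f$ is within $o(1)$ of a bounded linear combination of vectors obtained by contracting the tensors $\mathcal T'$ with unit vectors on $B\setminus v$.

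In a linear step, each $\mathcal T'$ is itself a vector $g\in W_v$. We have $\|\hat g\|_1=O(1)$, and variance calculations give

$$\mathbb E\|P_v\hat g-g\|^2=O(r/M),\qquad\mathbb E\|\hat g-g\|^2=O(n_v/M).$$

The first quantity is $o(1)$ because $x'_v\le a_v/2$. The second is $o(1)$ when $x'_v=0$.

When $x'_v>0$, the probability that some coordinate is sampled at least $q$ times is at most $n_v(M/n_v)^q$. This is $o(1)$ for a large constant $q$, so $\|\hat g\|_\infty=O(n^{x'_v})$. The same linear combination of the vectors $\hat g$ is therefore a valid sketch vector for $f$. Clipping at depth zero can only decrease the distance to $f$.

In a Gram step, $\|\mathcal T'\|\le2$ and hence $\|\mathcal G\|\le4$. Expanding $\mathcal G$ in orthonormal bases of the spaces $W_u$ gives at most $r^{2K}$ rank-one terms whose factors are bounded by $\kappa$. Thus $\mathcal G\in\Lambda\mathcal K$. Comparing objective values and applying Lemma 1, we get, with high probability,

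$$\|\widetilde{\mathcal G}-\mathcal G\|^2\le4\Lambda\sup_{\mathcal H\in\mathcal K}\big|\widehat G(\mathcal H)-\langle\mathcal G,\mathcal H\rangle\big|+\frac1n=o(1).$$

Let $J$ project mode $v$ onto the orthogonal complement of the computed singular vectors. The corresponding unfolding of $\mathcal G$ has rank at most $r$, so $\|J\mathcal G\|\le2\|\widetilde{\mathcal G}-\mathcal G\|$. As an operator on $L^2(I)$, $\mathcal G$ has rank at most $\dim W_w\le r$. Hence

$$\|J\mathcal T'\|^2=\operatorname{tr}(J\mathcal GJ)\le\sqrt r\,\|J\mathcal G\|=o(1).$$

It follows that $f$ is within $o(1)$ of a bounded combination of the computed singular vectors. Clipping gives a sketch of depth zero. □

*Proof of Theorem 1.* The initial guess supplies sketches of depth zero for the active modes. A successful guess in each later step can be chosen as a function of the samples used so far, so the next batches are independent of it. Lemmas 2 and 3 show that, with high probability, some branch ends with sketches of depth zero on all of $e_0$. One of its candidates has error $o(1)$.

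A branch guesses $O(\ell)$ numbers, so there are $n^{O(\ell)}$ candidates. The final batch has $\Omega(n^{b_{e_0}+\epsilon})\gg\ell\log n$ samples. By Hoeffding's inequality and a union bound, all empirical losses are within $o(1)$ of their expectations. The selected candidate therefore has error $o(1)$.

Each convex program is a semidefinite program of size $n^{O(\ell)}$, which gives the running time. □

*Proof of Theorem 2(a).* Call a set of variables *derivable* if it can be obtained from the observed sets $S_i$ by symmetric differences, with every intermediate set of size $O(\ell)$.

If $\widetilde{\mathbb E}X_S=z_S$ and $|S|\le D/2$, then $\widetilde{\mathbb E}(X_S-z_S)^2=0$. Cauchy–Schwarz gives $\widetilde{\mathbb E}X_SX_{S'}=z_S\widetilde{\mathbb E}X_{S'}$ for $|S'|\le D/2$. By induction, every solution of degree $C\ell$ is correct on every derivable set. It remains to derive most target entries.

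We maintain a set $F$ of $O(\ell)$ *frozen* variables, initially those of the modes with $a_v\le\delta$, and work with these variables deleted. A derivation of $S$ after this deletion lifts to a derivation of $S\triangle F'$ for some $F'\subseteq F$. Call a variable *known* if it is frozen or its singleton is derivable after the deletion.

We follow Algorithm 1 with fresh batches. We claim that an $\Omega(n^{-x_u})$ fraction of each active mode $u$ is known, and a $1-o(1)$ fraction when $x_u=0$. In each step, keep the samples whose variables outside $B$ are known. Their restrictions to $B$ are uniform and derivable. For a linear step, the claim follows at once from (6).

For a Gram step, apply Lemma 1 with all labels equal to $1$, so that $\mathcal G=\mathbf 1$. Let $Z_{ss'}$ indicate that $s$ and $s'$ lie in the same component of the arc multigraph, ignoring directions. Then $Z\succeq0$ has unit diagonal, and $\widehat G(\Gamma(Z))=\widehat G(\mathbf 1)$. Since both tensors belong to $\mathcal K$, Lemma 1 gives $\langle\mathbf 1,\Gamma(Z)\rangle=1-o(1)$ with high probability.

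Associate with each state the set of variables occurring in it an odd number of times, ignoring the tags $1$ and $2$. This set has size at most $K\ell$. Along an arc it changes by the symmetric difference of two restricted samples, so paths give derivations. Therefore the symmetric difference of the variable sets of $i$ and $i'$ is derivable for a $1-o(1)$ fraction of $(i,i')\in I^2$.

Fix all coordinates except $i_v$ so that a $1-o(1)$ fraction of the values of $i_v$ have this property. Any two of these variables form a derivable pair. Freezing one of them makes them all known, which proves the claim.

At the end, for a $1-o(1)$ fraction of target entries $i$, the set $S_i\triangle F_i$ is derivable for some $F_i\subseteq F$. A fresh batch contains $m\gg|F|$ such entries. Regard the sets $F_i$ as vectors over $\mathbb F_2$. By exchangeability, the vector of one more entry lies outside the span of the observed vectors with probability at most $|F|/(m+1)$. When it lies in the span, $S_i$ is derivable. Markov's inequality finishes the proof. □

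### C.2 Control of Exposed Variables

For the lower bounds, fix $0<\delta<\delta^*$ and a barrier $x$ of height at least $\delta$. Let $P$ be its support and $B_0=e_0\cap P\ne\emptyset$. We only use that the mean sample sizes are at most $n^{b_e-\epsilon}$, so we may assume $\epsilon<\frac12\min_va_v$.

Start with $R_v=[n_v]$ for $v\notin P$ and $R_v=\emptyset$ for $v\in P$. Whenever a sample has exactly one coordinate outside $R=(R_v)$, add that coordinate to $R$. When this process stops, each sample either lies inside $R$ or has at least two coordinates outside it. We call samples of the second kind *residual*.

We compare the residual samples with the following *mixed system*. For each $e$ and each $B\subseteq e\cap P$ with $|B|\ge2$, it has an independent Poisson list of uniform positions in $\prod_{v\in B}[n_v]$, with mean length

$$M_B=n^{\theta(B)-\epsilon}\le n^{a(B)/2-\epsilon}. \tag{7}$$

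**Lemma 4.** *With high probability, $|R_v|\le n_vn^{-x_v}$ for all $v$. Condition on such an $R$ and on the positions inside it. The residual positions can then be generated exactly from an independent mixed system: delete the positions that meet $R$, thin each list independently, and append uniform coordinates from $R_v$ for $v\in e\setminus B$.*

*Proof.* The numbers of samples at different entries are independent Poisson variables. Build $R$ by inspecting, one at a time, the entries with at most one coordinate outside the current $R$. At the end, the uninspected entries are exactly those with at least two coordinates outside $R$. Given the inspection history, their counts retain their original independent laws.

Consider the inspections made while all the claimed size bounds hold. Let $u\in P$. The entries among them whose outside coordinate lies in mode $u$ have total Poisson mean at most

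$$\sum_{e\ni u}n^{b_e-\epsilon-x(e\setminus u)}\le|E|\,n^{-\epsilon}n^{a_u-x_u},$$

by (1). Each entry is selected before its count is seen. So this also bounds the expected number of additions to $R_u$, up to and including the first violation of a size bound. By Markov's inequality, a violation has probability $O(n^{-\epsilon})$.

Now let $B\subseteq e\cap P$ contain distinct modes $u$ and $u'$. Averaging their constraints in (1) gives

$$b_e-x(e\setminus B)\le\frac{a_u+a_{u'}}2+\sum_{v\in B\setminus\{u,u'\}}x_v\le\theta(B),$$

because $x_v\le(a_v-\delta)/2$ on $P$. Consequently, the mean sample size of $e$ times $\prod_{v\in e\setminus B}|R_v|/n_v$ is at most $M_B$. Keeping each position with probability equal to the ratio of these two numbers gives the required Poisson intensity. □

### C.3 Control of Residual Equations

We regard each position of the mixed system as a set of variables, and call it an equation. A *sum* of equations means their symmetric difference.

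**Lemma 5.** *There is a constant $\omega>0$ such that the following hold with high probability.*

*(i) A sum of $t\le n^\delta$ distinct equations of the mixed system contains at least $\omega t$ variables.*

*(ii) Only an $o(1)$ fraction of the positions in $\prod_{v\in B_0}[n_v]$ are sums of at most $n^\delta$ equations.*

*Proof.* Let $N=\max_vn_v$, and choose $\omega$ so that $N^\omega\le n^\epsilon$. Consider $t$ equations with $t_v\le t$ occurrences of variables in mode $v$, of which $\rho_v$ repeat an earlier variable. At least $\sum_v(t_v-2\rho_v)_+$ variables occur exactly once.

There are at most $2^{Kt}$ choices for the repeated occurrences. If (i) fails, the sum above is less than $\omega t$. Since $t\le n_v$ on $P$, each such choice has probability at most

$$\prod_v(t/n_v)^{\rho_v}\le N^{\omega t/2}\prod_v(t/n_v)^{t_v/2}.$$

For $|B|\ge2$ and $t\le n^\delta$, we also have

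$$M_B\prod_{v\in B}\sqrt{t/n_v}\le n^{\delta-\epsilon}(t/n^\delta)^{|B|/2}\le tn^{-\epsilon}.$$

The expected number of violating sets of $t$ equations is therefore at most

$$\frac1{t!}\Big(2^KN^{\omega/2}\sum_{(e,B)}M_B\prod_{v\in B}\sqrt{t/n_v}\Big)^t\le\big(O(n^{-\epsilon/2})\big)^t.$$

Summing over $t\ge1$ proves (i).

Given (i), a sum as in (ii) uses at most $K/\omega$ equations. If it equals an independent uniform position, all occurrences of variables, including those in that position, can be matched in equal pairs. There are $O(1)$ possible matchings. The probability of each is a product with one factor $n_v^{-1/2}$ for every occurrence in mode $v$. By (7), the expected number of such sums is $O(n^{-a(B_0)/2})=o(1)$. Markov's inequality gives (ii). □

### C.4 Final Lower Bounds

*Proof of Theorem 2(b).* Couple the samples with the mixed system as in Lemma 4, and assume the conclusions of Lemmas 4 and 5. Then $S_i\setminus R$ is empty or an equation of the mixed system, for every observation $i$.

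Put $D=\omega n^\delta/2$. Call a set $S$ with $|S|\le D$ *short* if $S\setminus R$ is a sum of at most $n^\delta/2$ equations. By Lemma 5(i), allowing $n^\delta$ equations in this definition gives the same short sets. Define

$$\widetilde{\mathbb E}X_S=\begin{cases}z_S&\text{if $S$ is short},\\0&\text{otherwise}.\end{cases}$$

On sets of size at most $D/2$, the relation "$S\triangle S'$ is short" is an equivalence relation, by the preceding observation. The moment matrix is therefore block diagonal, with blocks $(z_Sz_{S'})$, and so it is positive semidefinite. For the same reason, if $|S|\le D-K$ and $i$ is observed, then $S$ is short exactly when $S\triangle S_i$ is. Thus $\widetilde{\mathbb E}$ is a solution of degree $D$.

For a $1-o(1)$ fraction of target entries, $S_i\setminus R$ consists of all the coordinates in $B_0$. By Lemma 5(ii), almost all of these sets $S_i$ are not short, and so $\widetilde{\mathbb E}X_{S_i}=0$.

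A product of at most $n^\delta/2$ labels equals $z_S$, where $S\setminus R$ is a sum of at most $n^\delta/2$ equations. If $S_i$ is not short, then $S\ne S_i$, and $\mathbb E_z[z_Sz_{S_i}]=0$. This proves the statement about polynomials. Since $\delta<\delta^*$ was arbitrary, the constant factors in the two degrees can be absorbed. □

*Proof of Theorem 3.* Let $k$ be large, and put

$$q=\Big\lfloor\frac{k}{2a(V)}\Big\rfloor,\qquad n=d^q,\qquad k_v=\Big\lceil\frac{qa_v}2\Big\rceil.$$

For large $k$, we have $\sum_vk_v\le k/2$ and $q\ge8K/\epsilon$. Also $n_v\le d^{2k_v}\le d^2n_v$. Identify $[n_v]$ with a subset of $[d]^{2k_v}$. For $j\in[n_v]$, let $\bar y_v(j)$ be the product of the hidden signs $y$ at the $2k_v$ indices of $j$.

*Generating the mixed system.* Fix a nonempty $B\subseteq P$ with $|B|\le K$, and let $k_B=\sum_{v\in B}k_v$. Take a fresh Poisson batch of XOR samples with mean size $m=d^{k/2}n^{-\epsilon/4}$. Call the last $k-k_B$ indices of a sample its *key*. The counts of the keys are independent Poisson variables with mean $\mu=m/d^{k-k_B}\le1$. Each key occurs at least twice with probability at least $\mu^2/6$.

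For each such key, multiply the labels of its first two samples, so that the hidden signs at the key cancel. Assign $k_v$ of the remaining indices of each sample to mode $v$. Retain the result if it lies in $\prod_{v\in B}[n_v]$, which has probability at least $d^{-2K}\ge n^{-\epsilon/4}$.

The retained positions are independent and uniform. In the planted case their labels are $\prod_{v\in B}\bar y_v(i_v)$ times independent signs of mean $\beta^2$. In the null case they are independent uniform signs. Their number is binomial with mean at least

$$\tfrac16\,d^{k-k_B}\mu^2n^{-\epsilon/4}\ge\tfrac16\,n^{a(B)/2-3\epsilon/4}.$$

By (7), with high probability this supplies every list of the mixed system, with labels. From one more batch we make a test list of $\lceil\log n\rceil$ samples on $B_0$.

We use $O(m)$ XOR samples in total. For large $k$ this is at most $d^{(1/2-\gamma)k}$, where $\gamma=\epsilon/(16a(V))$.

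*Generating the coupled instance.* Simulate all positions of the coupled model, compute $R$, and keep only the positions inside $R$. Label them by independent signs of mean $\beta^2$. Regenerate the residual positions from the labelled mixed system, as in Lemma 4, keeping their labels.

Finally, draw independent uniform signs $\sigma_v(j)$, and multiply the label at each position $i$ of each tensor $e$ by $\prod_{v\in e}\sigma_v(i_v)$. If a list is too short or $R$ is too large, output "null". This has probability $o(1)$ in both cases.

In the planted case, define

$$z_v(j)=\begin{cases}\sigma_v(j)&\text{if } j\in R_v,\\ \sigma_v(j)\,\bar y_v(j)&\text{otherwise}.\end{cases}$$

Every label is $\mathcal Z_e(i)$ times an independent sign of mean $\beta^2$. Because $\sigma$ is uniform, $z$ is uniform and independent of the positions and the noise. So the instance, jointly with $z$, is within $o(1)$ of the sign model in total variation.

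*Testing.* Run the assumed algorithm, stopping it at its polynomial time bound, to obtain $\widehat{\mathcal T}$. If it gives no valid output, take $\widehat{\mathcal T}=0$. Extend each test position by uniform coordinates on $e_0\setminus B_0$, and multiply its label by $\prod_{v\in e_0}\sigma_v(i_v)$. Output "planted" if the average of $\widehat{\mathcal T}(i)$ times the label, over the test list, is at least $c\beta^2/2$.

Conditionally on $y$, $\sigma$, $R$ and $\widehat{\mathcal T}$, the terms of this average are independent and bounded by $1$. In the null case their mean is zero. In the planted case, the $B_0$-coordinates of a test position avoid $R$ with probability $1-o(1)$, so the mean is

$$\beta^2\langle\widehat{\mathcal T},\mathcal Z_{e_0}\rangle+o(1).$$

By Hoeffding's inequality, the test outputs "planted" with probability $o(1)$ in the null case and at least $c-o(1)$ in the planted case. Since $n=d^q$, it runs in time polynomial in $d$. □
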